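\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb}

\def\pP{{\mathbb P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\def\proof{\noindent\textit{Proof:} }
\def\endproof{{\hfill $\clubsuit$ \medskip}}

\begin{document}

\title{An Elementary Proof of the Exponent-Optimal Deployment Law for
Location-Unaware Sensors on a Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A periodic bandlimited field with distinct values on an equi-spaced grid can be
recovered from the noiseless readings of sensors that fall on the grid
independently, with unequal probabilities, and do not know where they are. The
detector sorts the readings by how often they occur. Mallick and Kumar found
that its error-exponent is largest when the deployment probabilities are
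proportional to $1, 4, 9, \ldots$. Their argument uses Sanov's theorem and a
constrained minimization of relative entropy.

This work gives a short, self-contained proof of their theorem. The
error-probability is bounded from both sides using only the binomial theorem and
the fact that the middle binomial coefficient is the largest. A telescoping sum
then identifies the optimal law and shows that it is unique. The bounds hold for
every number of sensors, and they match up to a factor linear in that number.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Localizing the nodes of a sensor network costs hardware and energy, so it is
natural to ask what can be learned about a spatial field from readings that
carry no location. If the sensors are spread uniformly, a bandlimited field
cannot be told apart from its shifts and reflections~\cite{kumar2015}. Mallick
and Kumar~\cite{mallickK2016} (see also~\cite{mallickKconf}) removed this
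ambiguity by confining the sensors to a grid and giving each grid point its own
probability. In the absence of noise, the frequency of a reading then reveals
where it was taken.

The probabilities can be chosen by the designer. The main theorem
of~\cite{mallickK2016} states that, for the detector which sorts readings by
frequency, the \textit{quadratic law} $p_i \propto (i+1)^2$ gives the fastest
exponential decay of the error-probability. Its proof expresses the chance that
two counts are out of order through Sanov's theorem. The resulting
relative-entropy program is then solved with two Lagrange multipliers and a case
analysis of the Karush--Kuhn--Tucker conditions.

The \textit{contribution} of this work is a proof that needs no large-deviation
theory and no calculus. The idea is to fix the total $k$ of the two counts being
compared. If their grid points have probabilities $u < v$, what is left is one
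half of the expansion of $(u+v)^k$. Up to a factor linear in $k$, this half
equals $(2\sqrt{uv})^k$, and the binomial theorem sums these powers over $k$ in
closed form. The upper bound, the lower bound, and the value of the exponent all
come out of this one calculation (see Section~\ref{sec:proof}).

\textit{Prior art:} The model, the detector, the reduction to neighboring
counts, the formula for the exponent, and the quadratic law are all due to
Mallick and Kumar~\cite{mallickK2016}. The comparison of two multinomial counts
also arises in mode estimation and majority voting, where the same rate
$1-(\sqrt{v}-\sqrt{u})^2$ is known. Arnal, Cabannes, and
Perchet~\cite[Thm.~1]{arnalCP2024} obtain two-sided finite-sample bounds for the
empirical mode by the method of types and an information projection.
Cordero-Encinar and Duncan~\cite[Sec.~2]{corderoD2025} give a Chernoff upper
bound and obtain its tightness from large-deviation theory. Aeeneh, Zlatanov,
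and Yu~\cite[Thm.~2]{aeenehZY2023} give an upper bound with a slightly weaker
rate through a Poisson comparison. In these works, the matching lower bound
either rests on large-deviation machinery or is absent. Here it comes from
keeping one term of a sum.

The estimate used for that sum is classical. Replacing two probabilities by
their geometric mean is the Bhattacharyya bound, and comparing a binomial tail
with its central term is a textbook way to treat two codewords on a binary
symmetric channel (see, e.g.,~\cite[Ch.~5]{gallager1968}). Finer estimates of
such tails appear in~\cite{telgarsky2009}. No novelty is claimed for these
devices. The point of this work is that they suffice for the whole theorem. None
of the results cited above is used in the proof.

\textit{Notation:} The field is $g(x)$, the number of sensors is $n \geq 1$, and
$j = \sqrt{-1}$. Probability is written as $\pP$, and $\lceil t \rceil$ is the
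least integer not below $t$.

\textit{Organization:} Section~\ref{sec:setup} recalls the model and two facts
about binomial coefficients. Section~\ref{sec:performance} describes the
detector, proves the theorem, and draws consequences for finite $n$.
Section~\ref{sec:conclusions} concludes.

\section{Sampling model and preliminaries}
\label{sec:setup}

The model of~\cite{mallickK2016} is recalled first, followed by the tools for
its analysis.

\subsection{Model for the field}

For a known integer $b \geq 1$, the field is a real-valued function
\begin{align}
g(x) = \sum_{k=-b}^{b} a[k] \exp(j 2\pi k x), \quad 0 \leq x \leq 1.
\end{align}
(If $b = 0$, there is one grid point and nothing to optimize.) Put
$s_b = 1/(2b+1)$. The values on the grid $0, s_b, \ldots, 2b s_b$ determine the
field, because
\begin{align}
a[k] = s_b \sum_{i=0}^{2b} g(i s_b) \exp(-j 2\pi k i s_b). \label{eq:dft}
\end{align}
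These $2b+1$ values are assumed to be \textit{distinct}.

\subsection{Model for the sensor locations}

Each of the $n$ sensors independently falls at $i s_b$ with probability $p_i$.
It reports the field value there, without noise and without the index $i$. The
deployment law $\vec{p} = (p_0, \ldots, p_{2b})$ is required to satisfy
\begin{align}
0 < p_0 < p_1 < \cdots < p_{2b}, \qquad \sum_{i=0}^{2b} p_i = 1.
\label{eq:order}
\end{align}
Let $N_i$ be the number of sensors at $i s_b$. With the conventions $p_{-1} = 0$
and $N_{-1} = 0$, define the gaps
\begin{align}
d_i = \sqrt{p_i} - \sqrt{p_{i-1}}, \qquad
d_{\min} = \min_{0 \leq i \leq 2b} d_i.
\end{align}
All the gaps lie in $(0,1)$.

\subsection{Two facts about binomial coefficients}

The proof uses the binomial theorem and the inequality
\begin{align}
\binom{k}{\lceil k/2 \rceil} \geq \frac{2^k}{k+1}, \quad k \geq 0.
\label{eq:middle}
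\end{align}
The inequality holds because its left side is the largest of the $k+1$ numbers
$\binom{k}{\ell}$, and these add up to $2^k$.

\section{The detector and its error-exponent}
\label{sec:performance}

In this section the detector is described, its error-exponent is computed and
maximized, and guarantees for a finite number of sensors are derived.

\subsection{Detection by sorting}

The detector of~\cite{mallickK2016} has three steps.
\begin{enumerate}
\item Equal readings are grouped, and the size of each group is counted.
\item The values are assigned to $0, s_b, \ldots, 2b s_b$ in increasing order of
group size.
\item The field is computed from~\eqref{eq:dft}.
\end{enumerate}
As in~\cite{mallickK2016}, detection counts as successful exactly when
$0 < N_0 < N_1 < \cdots < N_{2b}$, so a tie or an unobserved grid point is an
error. The error-probability is therefore
\begin{align}
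e_n(\vec{p}) = \pP\bigg[ \bigcup_{i=0}^{2b} \{ N_{i-1} \geq N_i \} \bigg].
\label{eq:en}
\end{align}
The \textit{error-exponent} is
\begin{align}
E(\vec{p}) = \lim_{n \to \infty} -\frac{1}{n} \log_2 e_n(\vec{p}),
\end{align}
where the existence of the limit is part of what will be proved.

\subsection{Maximization of the error-exponent}
\label{sec:proof}

The next theorem contains Theorem~3.1 of~\cite{mallickK2016}.\footnote{The
statement printed in~\cite{mallickK2016} has the word ``minimized'' for the
exponent. The text before it and the proof both maximize the exponent, which is
the intended meaning.} Let $\delta > 0$ be given by
\begin{align}
\delta^{-2} = \sum_{i=0}^{2b} (i+1)^2 = \frac{(b+1)(2b+1)(4b+3)}{3}.
\label{eq:delta}
\end{align}

\begin{theorem}
\label{thm:main}
Let $b \geq 1$. For every law $\vec{p}$ satisfying~\eqref{eq:order} and every
$n \geq 1$,
\begin{align}
\frac{\sqrt{p_0}}{n+1} (1 - d_{\min}^2)^n \leq e_n(\vec{p})
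\leq (2b+1)(1 - d_{\min}^2)^n. \label{eq:twosided}
\end{align}
Hence $E(\vec{p})$ exists and equals $-\log_2 (1 - d_{\min}^2)$. Among these
laws, it is maximized by
\begin{align}
p_i^* = (i+1)^2 \delta^2 = \frac{3(i+1)^2}{(b+1)(2b+1)(4b+3)},
\label{eq:opt}
\end{align}
$0 \leq i \leq 2b$, and by no other law.
\end{theorem}

\proof Fix $i \geq 1$, and write $u = p_{i-1}$, $v = p_i$, and $w = 1-u-v$.
Choose the $k$ sensors that fall on these two grid points, and then the $\ell$
among them that fall on the first. This gives
\begin{align}
\pP[N_{i-1} \geq N_i] & = \sum_{k=0}^{n} \binom{n}{k} w^{n-k} S_k,
\label{eq:split} \\
\mbox{where } S_k & = \sum_{k/2 \leq \ell \leq k} \binom{k}{\ell}
u^{\ell} v^{k-\ell}. \nonumber
\end{align}
Note that $u^{\ell} v^{k-\ell} = (uv)^{k/2} (u/v)^{\ell - k/2}$. Since $u < v$,
the last factor is at most $1$ in every term of $S_k$, and it is at least
$\sqrt{u/v}$ in the term $\ell = \lceil k/2 \rceil$. Bounding all the terms from
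above, and applying~\eqref{eq:middle} to that one term,
\begin{align}
\frac{\sqrt{u/v}}{n+1} \, (2\sqrt{uv})^k \leq S_k \leq (2\sqrt{uv})^k,
\quad 0 \leq k \leq n. \nonumber
\end{align}
Insert this in~\eqref{eq:split}. As $w + 2\sqrt{uv} = 1 - d_i^2$, the binomial
theorem yields
\begin{align}
\frac{\sqrt{u/v}}{n+1} (1 - d_i^2)^n \leq \pP[N_{i-1} \geq N_i]
\leq (1 - d_i^2)^n. \label{eq:pair}
\end{align}
Here $\sqrt{u/v} \geq \sqrt{p_0}$. For $i = 0$, the event in question is
$\{N_0 = 0\}$, whose probability is exactly $(1 - d_0^2)^n$. The probability of
the union in~\eqref{eq:en} lies between the largest of these $2b+1$
probabilities and their sum. This proves~\eqref{eq:twosided}, and with it the
formula for $E(\vec{p})$.

It remains to maximize $d_{\min}$. By~\eqref{eq:delta}, the law $\vec{p}^{\,*}$
satisfies~\eqref{eq:order}, and all its gaps equal $\delta$. If a law $\vec{p}$
has $d_{\min} \geq \delta$, then for every $i$
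\begin{align}
\sqrt{p_i} = d_0 + \cdots + d_i \geq (i+1)\delta = \sqrt{p_i^*}.
\label{eq:telescope}
\end{align}
Both laws sum to $1$, so $\vec{p} = \vec{p}^{\,*}$. \endproof

In~\cite{mallickK2016}, the gaps are telescoped only up to $i = 2b$, and
equality is imposed in $(2b+1) d_{\min} \leq \sqrt{p_{2b}}$. The right side of
that bound varies with $\vec{p}$, so equality in it does not by itself establish
a maximum. Using every partial sum in~\eqref{eq:telescope} settles this point
and also gives uniqueness.

For the event in~\eqref{eq:en}, nothing is lost by assuming~\eqref{eq:order}. If
$p_0 = 0$, then $e_n = 1$. If $u = p_{i-1} \geq p_i = v$ for some $i \geq 1$,
then pairing the terms $\ell$ and $k - \ell$ of $(u+v)^k$ gives
$S_k \geq (u+v)^k/2$, so $e_n \geq 1/2$ by~\eqref{eq:split}. The exponent is zero
in both cases.

\subsection{Guarantees for a finite number of sensors}

Optimality in Theorem~\ref{thm:main} refers to the exponent, as it does in the
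argument of~\cite{mallickK2016}. The following example shows that it cannot be
read as exact optimality at every $n$.

\begin{example}[Six sensors on three grid points]
Let $b = 1$ and $n = 6$. Success requires $(N_0, N_1, N_2) = (1,2,3)$, which has
probability $60 p_0 p_1^2 p_2^3$. This is below $0.1$ for
$\vec{p}^{\,*} = (1,4,9)/14$, while it equals $5/36$ for
$\vec{p} = (1,2,3)/6$. \hfill $\clubsuit$
\end{example}

The bound~\eqref{eq:pair} nevertheless limits what can be gained by tuning the
law to $n$.

\begin{corollary}
\label{cor:finite}
For every $b \geq 1$, every $n \geq 1$, and every $\vec{p}$
satisfying~\eqref{eq:order},
\begin{align}
e_n(\vec{p}) \geq \frac{(1-\delta^2)^n}{2(n+1)}
\geq \frac{e_n(\vec{p}^{\,*})}{2(2b+1)(n+1)}.
\end{align}
\end{corollary}

\proof Let $i$ be the first index with $p_i \leq p_i^*$. It exists because both
laws sum to $1$. If $i = 0$, then
$e_n(\vec{p}) \geq (1-p_0)^n \geq (1-\delta^2)^n$. Otherwise
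$p_{i-1}^* < p_{i-1} < p_i \leq p_i^*$. Then $d_i < \delta$ and
$\sqrt{p_{i-1}/p_i} > i/(i+1) \geq 1/2$, so~\eqref{eq:pair} gives the first
inequality. The second is the upper bound in~\eqref{eq:twosided} for
$\vec{p}^{\,*}$. \endproof

Finally, the upper bound in~\eqref{eq:twosided} is the inequality behind the
sample-size rule in~\cite[Sec.~III-C]{mallickK2016}, and it is established here
for every $n$. Since $1 - \delta^2 \leq \exp(-\delta^2)$, the quadratic law
achieves $e_n \leq \varepsilon$, for $0 < \varepsilon < 1$, whenever
\begin{align}
n \geq \frac{(b+1)(2b+1)(4b+3)}{3} \, \log_e \frac{2b+1}{\varepsilon}.
\end{align}

\section{Conclusion}
\label{sec:conclusions}

The theorem of Mallick and Kumar on the deployment of noiseless location-unaware
sensors on a grid was reproved by elementary means. Fixing the total of two
neighboring counts reduced the error analysis to the binomial theorem, and a
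telescoping sum showed that the quadratic law is the unique maximizer of the
error-exponent of the sorting detector. The same calculation showed that, with
$n$ sensors, no other law lowers the error-probability of this detector by more
than a factor $2(2b+1)(n+1)$. Noisy readings, which~\cite{mallickK2016} studies
by simulation, lie outside the theorem and were not considered.

\end{document}
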